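# The number of layers in optimal reinsurance under an economic premium principle and a Student t copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

An insurer that minimizes the cost-of-capital value of its liability under an economic premium principle optimally buys a union of layers. We ask how many layers may be needed when the copula of the market factor and the loss is given but the distribution of the market factor is arbitrary. Consider a Student t copula with $\nu$ degrees of freedom and Kendall's tau $\tau\in(-1,1)$, and a loss with an atom at zero and a regular tail of index $\xi<1$. When capital is set by conditional value at risk (CVaR) and the market factor has mean one, we prove that the worst-case number of layers needed to come within $\varepsilon$ of the optimum is asymptotic to
$$\frac{\log^2(1/\varepsilon)}{2\pi^2\,\nu\,(1-|\tau|)\,(1-\xi)}\qquad(\varepsilon\downarrow0).$$
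Under value at risk (VaR), the same formula holds if the cost-of-capital rate is below an explicit threshold. Otherwise a bounded number of layers is exactly optimal. A similar dichotomy holds for loaded premiums, apart from two exceptional loadings. We also give a condition on a general copula under which, for some bounded market factors, no treaty with finitely many layers is optimal.

**Key-words:** Optimal reinsurance; Economic premium principle; Cost of capital; Multi-layer reinsurance; Student t copula; Tail dependence.

## 1 Introduction

Non-proportional reinsurance is traded in layers, and much of the theory explains why one layer should be enough. Arrow (1963) obtains a stop-loss contract under the expected value principle. Chi and Tan (2013) obtain a single layer under VaR and CVaR for premium principles that preserve the stop-loss order. When risk and price are both linear in the marginal indemnity, each thin slice of the loss is ceded if its price is below the cost of keeping it; see Assa (2015) and Cheung and Lo (2017). The number of layers then depends on how often two curves cross.

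Under the economic premium principle of Bühlmann (1980), the price curve comes from the joint distribution of the loss and a market factor. Chi, Lin and Tan (2017) solve the insurer's cost-of-capital problem for this principle and observe that the solution can be complicated. For copulas with quadratic sections, and a mild condition on the cost of capital, they show that it has at most two layers whatever the marginal distributions. For closely related criteria, Bølviken and Wang (2019) obtain at most two layers when the conditional mean of the market factor increases with the loss, and they suggest that more will not be needed in practice. Bølviken and Wang (2024) give further conditions that leave one layer.

These results do not cover the Student t copula, a standard model for joint extremes (Demarta and McNeil, 2005) that is not stochastically increasing (see Ansari and Rockel, 2024). We ask how many layers this copula can force on the insurer. Under CVaR there is no finite bound, even for bounded market factors and strong positive correlation. We therefore count the layers needed to come within $\varepsilon$ of the optimal value, and we find the exact worst-case asymptotics of this count for losses with an atom at zero and a regular tail.

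Our work relates to the literature in three ways. First, examples of multi-layer optima are known for specially chosen distortions and losses, as in Jin, Xu and Zou (2023). Here the copula and the loss are fixed standard models, and we know of no earlier sharp count of this kind. Second, the mechanism is a known property of the t copula: given that one variable is very large, the other is extreme in either direction with positive probability. Such boundary conditional distributions are studied by Hua and Joe (2014). Third, our upper bound uses interpolation by Blaschke products at graded nodes. This idea comes from rational approximation; see Newman (1964), Ganelius (1976), Osipenko (1995) and Tanaka, Okayama and Sugihara (2016). The main new step is the matching lower bound, where the extremal oscillations must be produced by a genuine market factor, whose quantile function is non-negative and increasing with a given mean.

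Section 2 sets up the model. Section 3 treats general copulas, Section 4 gives the sharp results for t copulas, and Section 5 concludes. Proofs are in the Appendix.

## 2 The model

The loss $X\ge0$ has finite mean and upper endpoint $\bar x\le\infty$. Its survival function $S_X$ is continuous on $[0,\infty)$ and strictly decreasing on $[0,\bar x)$, so an atom at zero is allowed. A treaty is a function $f(x)=\int_0^xf'(u)\,du$ with $0\le f'\le1$.

The premium is $\mathbb E[Mf(X)]$, where the market factor $M\ge0$ has a given mean $\mu\ge1$. Chi, Lin and Tan (2017) take $\mu=1$, while Bølviken and Wang (2019) argue for a loading $\mu>1$.

Fix a cost-of-capital rate $\delta\in(0,1)$ and a level $\alpha\in(0,S_X(0))$. Let $\varphi$ be one of
$$\mathrm{VaR}_\alpha(Y)=\inf\{y:\mathbb P(Y>y)\le\alpha\},\qquad \mathrm{CVaR}_\alpha(Y)=\frac1\alpha\int_0^\alpha \mathrm{VaR}_s(Y)\,ds .$$
The insurer minimizes its expected liability plus $\delta$ times the capital held against the unexpected loss, which equals
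$$L_f=\mathbb E[Mf(X)]+(1-\delta)\mathbb E[X-f(X)]+\delta\varphi(X-f(X)).$$

The computation in Appendices A.1 and A.2 of Chi, Lin and Tan (2017), which does not use $\mu=1$, gives $L_f=L_0+\int_0^{\bar x}\psi(x)f'(x)\,dx$. Here
$$\psi(x)=\begin{cases}\mathbb E[M\mathbb I_{\{X>x\}}]-(1-\delta)S_X(x)-\delta,& S_X(x)>\alpha,\\[2pt] S_X(x)\big(\mathbb E[M\mid X>x]-K\big),&S_X(x)\le\alpha,\end{cases}\tag{2.1}$$
and $K$ is the unit cost of retaining tail risk:
$$K=1-\delta\ \text{ under VaR},\qquad K=1-\delta+\delta/\alpha\ \text{ under CVaR}.$$
Since $\psi\ge-S_X/\alpha$, the minimum is finite. It is attained by ceding $\{\psi<0\}$, and the *regret* of a treaty $f$ is
$$L_f-\min_gL_g=\int_0^{\bar x}|\psi(x)|\,\big|f'(x)-\mathbb I_{\{\psi(x)<0\}}\big|\,dx.\tag{2.2}$$

We fix the copula of $(M,X)$. Thus $(U,V)$ is a given pair of uniform variables and
$$M=w(U),\qquad X=F_X^{-1}(V).$$
The quantile function $w$ may be any non-negative increasing function with $\int_0^1w=\mu$, where "increasing" is meant weakly. We identify the market factor with $w$.

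**Definition 2.1.** A treaty has *at most $k$ layers* if $f'$ is almost everywhere the indicator of a union of at most $k$ intervals. Let $N_w(\varepsilon)$ be the least $k$ for which some such treaty has regret at most $\varepsilon$. Put $N(\varepsilon)=\sup_wN_w(\varepsilon)$.

## 3 Optimal reinsurance with infinitely many layers

**Definition 3.1.** The copula has a *split tail* if, as $v\uparrow1$, the law of $U$ given $V>v$ converges weakly to a law $\Lambda$ on $[0,1]$ with atoms at both $0$ and $1$.

When the limit exists, this holds for every copula with tail dependence in both corners $(0,1)$ and $(1,1)$.

For $w$ continuous on $[0,1]$, the number $\Lambda(w)=\int w\,d\Lambda$ is the limiting unit price of very high layers. If $\Lambda(w)\ne K$, then (2.1) shows that $\psi$ has constant sign near $\bar x$. We therefore consider the set of *critical* market factors
$$\mathcal W=\Big\{w\in C[0,1]:\ w\ge0\text{ increasing},\ \int_0^1w=\mu,\ \Lambda(w)=K\Big\}.$$
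It is complete in the uniform norm. A property holds for *generic* $w\in\mathcal W$ if it holds on a dense $G_\delta$ subset.

**Theorem 3.1.** *Suppose that the copula has a split tail, that $K\ne\mu$ and that $K>(1-\Lambda\{0\})\mu$. Then $\mathcal W$ is non-empty. For generic $w\in\mathcal W$, the function $\psi$ takes both signs in every neighbourhood of $\bar x$, and no treaty with finitely many layers is optimal.*

We add three remarks.

- Under CVaR with $\mu=1$, both conditions on $K$ hold automatically.

- Criticality is needed only to obtain infinitely many layers. Any finite number of sign changes of $\psi$ survives small uniform changes in $w$, whether or not these preserve $\Lambda(w)=K$.

- Suppose instead that $\mathbb E[M\mid V=v]$ is increasing, as it is for a Gaussian copula with non-negative correlation. The concavity argument of Bølviken and Wang (2019) then applies. As a function of $s=S_X(x)$, $\psi$ is concave on each side of $\alpha$, with end values $0$ and $\mu-1$, so one layer suffices. However, mixing a Gaussian copula, or one with quadratic sections, with any positive proportion of a t copula produces a split tail. The one- and two-layer conclusions are thus not stable under small changes of the copula.

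## 4 Optimal reinsurance for Student t copulas

Let $(U,V)$ have the t copula with $\nu>0$ degrees of freedom and correlation parameter $\rho\in(-1,1)$. Its Kendall's tau is $\tau=\frac2\pi\arcsin\rho$. It has a split tail with $\Lambda\{1\}=\lambda$ and $\Lambda\{0\}=1-\lambda$, where
$$1-\lambda=\frac{\int_0^{\arccos\rho}\sin^\nu u\,du}{\int_0^\pi\sin^\nu u\,du};\tag{4.1}$$
see Appendix A.2. The number $\lambda$ is not the usual tail dependence coefficient.

### 4.1 The number of layers

We assume throughout Section 4:

- **(A1)** $\mathbb P(X=0)>0$.
- **(A2)** The function $Q(s)=\mathrm{VaR}_s(X)$ is continuously differentiable for small $s$, and $|Q'(s)|=s^{-1-\xi+o(1)}$ as $s\downarrow0$, for some $\xi<1$.
- **(A3)** $\mu\ne K$ and $\mu\ne1-\delta+\delta/\lambda$.

Assumption (A2) holds for generalized Pareto tails with shape $\xi<1$, and with $\xi=0$ for gamma, Weibull and lognormal tails. Assumption (A3) is automatic when $\mu=1$. If (A1) fails, the results apply to $(X-a)_+$ for any $0<a<\mathrm{VaR}_\alpha(X)$, and they then count the layers above $a$.

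**Theorem 4.1.** *Assume (A1)–(A3) and $K>\lambda\mu$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{N(\varepsilon)}{\log^2(1/\varepsilon)}=c_*:=\frac1{2\pi^2\,\nu\,(1-|\tau|)\,(1-\xi)}.\tag{4.2}$$
*Moreover, $\limsup_{\varepsilon\downarrow0}N_w(\varepsilon)/\log^2(1/\varepsilon)=c_*$ for generic $w\in\mathcal W$.*

The supremum defining $N$ includes unbounded and discrete market factors. The second assertion shows that a single bounded market factor attains the constant along a sequence of tolerances.

An equivalent form of (4.2) is that the worst-case regret of the best treaty with at most $k$ layers is
$$\exp\Big\{-(1+o(1))\,\pi\sqrt{2\nu(1-|\tau|)(1-\xi)\,k}\Big\},\qquad k\to\infty.\tag{4.3}$$

The condition $K>\lambda\mu$ is sharp.

**Proposition 4.1.** *Assume (A1), (A3) and $K\le\lambda\mu$. Then there is a finite $k$ such that, for every market factor, a treaty with at most $k$ layers is optimal.*

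### 4.2 The effects of the risk measure and the copula

Taking $\mu=1$ gives the following result for the original model of Chi, Lin and Tan (2017).

**Corollary 4.1.** *Let $\mu=1$ and assume (A1) and (A2). Under CVaR, (4.2) always holds. Under VaR, (4.2) holds if $\delta<1-\lambda$, while $N(\varepsilon)$ is bounded if $\delta\ge1-\lambda$.*

For example, let $\nu=4$ and $\delta=6\%$. Formula (4.1) gives $1-\lambda\approx0.127$ at $\tau=1/3$, and $1-\lambda\approx0.038$ at $\tau=1/2$. In the first case the number of layers is unbounded under both risk measures. In the second it is bounded under VaR and unbounded under CVaR.

The parameters $\alpha$, $\delta$ and $\mu$ select the regime but do not enter $c_*$. The constant increases as the loss tail becomes heavier and as $\nu$ decreases. It also increases with $|\tau|$, although a comonotonic market factor needs only one layer. The proof explains this. The price curve is holomorphic in a sector of half-angle $\frac\pi2(1-|\tau|)$, so stronger dependence of either sign smooths the market factor less.

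## 5 Conclusion

Under a t copula and assumptions (A1)–(A3), there are exactly two regimes. If $K\le\lambda\mu$, a bounded number of layers is optimal for all market factors. If $K>\lambda\mu$, infinitely many layers may be required, and the worst-case number needed at tolerance $\varepsilon$ is asymptotic to $c_*\log^2(1/\varepsilon)$.

By (4.3), the value of further layers decays quickly. Simple treaties can therefore be justified as approximations even where the monotonicity assumed in earlier work fails. Our results are asymptotic and concern the worst case. They do not count layers accumulating at zero when the loss has no atom there.

## A Proofs

### A.1 Proof of Theorem 3.1

Consider the strictly positive, continuous, increasing functions $w$ on $[0,1]$ with mean $\mu$. By convexity, their values $\Lambda(w)$ form an interval. For $w(u)=\mu(r+1)u^r$, the value $\Lambda(w)$ tends to $\infty$ as $r\to\infty$, and to $(1-\Lambda\{0\})\mu$ as $r\downarrow0$. Mixing these functions with a small proportion of the constant $\mu$ shows that the interval contains $K$. So $\mathcal W$ has a strictly positive element, and by convexity such elements are dense in $\mathcal W$.

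For a continuous increasing $w_1$ with $\Lambda(w_1)=K$ and $\mathbb E[w_1(U)]\neq K$, put
$$\mathcal Nw_1=K+\frac{K-\mu}{K-\mathbb E[w_1(U)]}\,(w_1-K).\tag{A.1}$$
This function has mean $\mu$ and satisfies $\Lambda(\mathcal Nw_1)=K$. Suppose that $w_1$ tends uniformly to a strictly positive $w\in\mathcal W$. Since $K\ne\mu$, the fraction in (A.1) tends to one. Hence eventually $\mathcal Nw_1\in\mathcal W$, and $\mathcal Nw_1\to w$.

Let $O_n^\pm$ be the set of $w\in\mathcal W$ such that $\pm(\mathbb E[w(U)\mid V>v]-K)>0$ for some $v\in(1-1/n,1)$. These sets are open. To prove that they are dense, take a strictly positive $w\in\mathcal W$ and a small $\eta>0$, and set
$$p_i(u)=\frac{u^i}{\int s^i\,\Lambda(ds)},\qquad \check p_j(u)=\frac{(1-u)^j}{\int(1-s)^j\,\Lambda(ds)},\qquad w_1=w+\eta(p_i-\check p_j).$$
Then $w_1$ is increasing, $\Lambda(w_1)=K$, and $\|w_1-w\|_\infty\le\eta(1/\Lambda\{0\}+1/\Lambda\{1\})$.

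Take $i=1$. Since $\Lambda(w+\eta p_1)=K+\eta$, we can fix $v>1-1/n$ with $\mathbb E[(w+\eta p_1)(U)\mid V>v]>K$. By dominated convergence, $\mathbb E[\check p_j(U)\mid V>v]\to0$ as $j\to\infty$. Thus $\mathcal Nw_1\in O_n^+$ for large $j$. Taking $j=1$ and then $i$ large gives an element of $O_n^-$ in the same way. Letting $\eta\downarrow0$ proves density.

By Baire's theorem, $\bigcap_n(O_n^+\cap O_n^-)$ is a dense $G_\delta$ set. For $w$ in this set, $\psi$ is continuous near $\bar x$ and takes both signs in every neighbourhood of it. A treaty with finitely many layers has constant slope near $\bar x$, so its regret (2.2) is positive. ∎

### A.2 Preliminaries on the t copula

Put
$$\sigma=\sqrt{1-\rho^2},\qquad p=\frac{\nu+2}2,\qquad\theta=\arccos|\rho|=\frac\pi2(1-|\tau|),\qquad\gamma=\nu(1-\xi).$$
Then $c_*=1/(4\pi\theta\gamma)$. The letters $c$ and $C$ denote positive constants that depend only on quantities held fixed. In Appendices A.2–A.4 they do not depend on $w$.

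Write $(U,V)=(F(Z),F(Y))$, where $(Z,Y)$ has density
$$g(z,y)\propto(\sigma^2+z^2-2\rho zy+y^2)^{-p}.$$
The common marginal distribution $F$ has density proportional to $(1+y^2)^{-(\nu+1)/2}$. Thus $\bar F=1-F$ satisfies $\bar F(y)\asymp y^{-\nu}$ for $y\ge1$. From now on we regard $w$ as a function of $z$, so that $M=w(Z)$, and we put
$$G(y)=\mathbb E[w(Z)\mathbb I_{\{Y>y\}}].$$

Completing the square shows that
$$(Z\mid Y=y)\overset d=\rho y+\sigma\sqrt{1+y^2}\,W,\tag{A.2}$$
where $W$ has density proportional to $(1+u^2)^{-p}$. The same holds with $Z$ and $Y$ exchanged. Hence, for every real $z$,
$$\mathbb P(Z>z\mid Y>y)\to\lambda:=\mathbb P(\rho+\sigma W>0)\qquad(y\to\infty).$$
This identifies $\Lambda$, and the substitution $W=-\cot u$ gives (4.1).

By (A.2), $\mathbb P(Z>Y\mid Y)\ge c_0:=\mathbb P(\sigma W>1-\rho)>0$. Considering the event $\{Z>Y>\max(y,z)\}$, we obtain
$$c_0\min\{\bar F(z),\bar F(y)\}\le\mathbb P(Z>z,Y>y)\le\min\{\bar F(z),\bar F(y)\}.\tag{A.3}$$
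Every non-negative increasing $w$ is almost everywhere a positive mixture of the indicators of $(z,\infty)$, with $-\infty\le z<\infty$. Linear inequalities for these indicators therefore pass to $w$.

Let $\Sigma_b=\{y\in\mathbb C\setminus\{0\}:|\arg y|<b\}$.

**Lemma A.1.** *Let $0<b<\theta$ and $s\ge0$. If one of $y,z$ is real and the other lies in $\Sigma_b\cup(-\Sigma_b)\cup\{0\}$, then*
$$|\sigma^2s+z^2-2\rho zy+y^2|\ge c\,(s+|z|^2+|y|^2),$$
*where $c$ depends only on $b$ and $\rho$.*

*Proof.* By symmetry, let $z$ be real. The roots in $y$ are $y_\pm=\rho z\pm i\sigma\sqrt{s+z^2}$. They satisfy $|y_\pm|^2=z^2+\sigma^2s$ and $|\operatorname{Re}y_\pm|\le|\rho||y_\pm|$, so they make an angle of at least $\theta$ with the real axis. Hence $|y-y_\pm|\ge\sin\frac{\theta-b}2\,(|y|+|y_\pm|)$. Multiply the two inequalities. ∎

**Lemma A.2.** *Assume (A1) and (A3), and fix $x_1<\bar x$. The number of intervals forming $\{\psi<0\}\cap[0,x_1]$ is bounded uniformly in $w$.*

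*Proof.* By (A1), the change of variable $\bar F(y)=S_X(x)$ maps $[0,x_1]$ homeomorphically onto a compact interval $I$. By (2.1), it suffices to bound the number of zeros in $I$ of $G-a\bar F-a'$, for $(a,a')=(K,0)$ and for $(a,a')=(1-\delta,\delta)$. Suppose that for one of these pairs the number tends to infinity along a sequence $w_n$, with associated functions $G_n$.

With $\mathsf Q_n(dz)=w_n(z)F(dz)$, we have
$$G_n(y)=\int S_W\Big(\frac{y-\rho z}{\sigma\sqrt{1+z^2}}\Big)\,\mathsf Q_n(dz).$$
The survival function $S_W$ extends to a bounded holomorphic function on $|\operatorname{Im}u|<1/2$. So the integrand is holomorphic and uniformly bounded on $|\operatorname{Im}y|<\sigma/2$. It is also continuous in $z\in[-\infty,\infty]$, with value $\lambda$ at $z=\infty$.

Along a subsequence, $\mathsf Q_n$ converges weakly on $[-\infty,\infty]$ to a measure $\mathsf Q$ of mass $\mu$. Monotonicity of $w_n$ gives $\mathsf Q_n((-\infty,z])\le\mu F(z)$, so $\mathsf Q\{-\infty\}=0$. By Vitali's theorem, $G_n$ converges locally uniformly in the strip to the corresponding integral $G_\infty$ against $\mathsf Q$.

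Hurwitz's theorem now forces $G_\infty\equiv a\bar F+a'$. Letting $y\to\pm\infty$ gives $a'=\lambda\mathsf Q\{\infty\}$ and $a=\mathsf Q(\mathbb R)$. Thus $\mu=a+a'/\lambda$, contrary to (A3). ∎

Under (A2) we use a logarithmic scale in the tail. Fix a large $t_0\ge0$ with $\bar F(e^{t_0})<\alpha$, and put $x(t)=Q(\bar F(e^t))$ for $t\ge t_0$. Then $x'$ is continuous and positive, and
$$\psi(x(t))=G(e^t)-K\bar F(e^t),\qquad e^{-\nu t}x'(t)=e^{-\gamma t+o(t)}\quad(t\to\infty).\tag{A.4}$$

Finally, $\mathcal H_b$ denotes the space of bounded holomorphic functions on $|\operatorname{Im}t|<b$ that are real on $\mathbb R$. Its supremum norm is written $\|\cdot\|_b$.

### A.3 Proof of Proposition 4.1

We claim that there is $y_1$ such that
$$\mathbb P(Z>z\mid Y>y)>\lambda\bar F(z)\qquad\text{for all }y\ge y_1\text{ and }-\infty\le z<\infty.\tag{A.5}$$
Choose $z_1>0$ with $\bar F(z_1)<c_0$, and let $y\ge z_1$. There are three cases.

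- Let $z\le-1$. For $y'>0$ we have $(1+\rho y')/\sqrt{1+y'^2}>\rho$. So (A.2) gives $\mathbb P(Z>z\mid Y=y')>\lambda$, and we average over $y'>y$.
- Let $z\ge z_1$. Then (A.3) gives $\mathbb P(Z>z\mid Y>y)\ge c_0\bar F(z)/\max\{\bar F(z),\bar F(y)\}>\bar F(z)$.
- Let $-1<z<z_1$. The left side of (A.5) is at least $\mathbb P(Z>z_1\mid Y>y)$. This tends to $\lambda$, so it exceeds $\lambda\bar F(-1)$ for large $y$.

This proves (A.5). It follows that $\mathbb E[M\mid Y>y]>\lambda\mu\ge K$ for all $y\ge y_1$ and all $w$. Hence $\psi>0$ on an interval $(x_1,\bar x)$ that does not depend on $w$. Lemma A.2 completes the proof. ∎

### A.4 Proof of Theorem 4.1: the upper bound

**Lemma A.3.** *Fix $b,\eta>0$. For all large $T$ and every $H\in\mathcal H_b$ with $\|H\|_b\le1$, there is a continuous $B:\mathbb R\to\mathbb R$ with at most*
$$n=\big\lceil(1+2\eta)^2\gamma T^2/(2\pi b)\big\rceil$$
*zeros such that $|H(t)-B(t)|\le2e^{-\gamma(T-t)}$ on $[0,T]$.*

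*Proof.* Take the nodes $t_j=(1+\eta)T-\sqrt{2\pi bj/\gamma}$ for $1\le j\le n$, so that $t_n\le-\eta T$. The map $t\mapsto\tanh(\pi t/4b)$ takes the strip onto the unit disc. In this coordinate, $\beta_j(t)=\tanh(\pi(t-t_j)/4b)$ is a Blaschke factor.

Schur's algorithm gives a Blaschke product $B$ of degree at most $n$, real on $\mathbb R$, that agrees with $H$ at the nodes. We recall the induction. With no nodes, take $B=1$. If $a=H(t_1)=\pm1$, then $H$ is constant and we take $B=H$. Otherwise, interpolate $(H-a)/((1-aH)\beta_1)$ at the remaining nodes by $B_1$, and put $B=(a+\beta_1B_1)/(1+a\beta_1B_1)$.

By the maximum principle,
$$|H(t)-B(t)|\le2\prod_j|\beta_j(t)|=2\exp\Big(-\sum_j\Gamma(t-t_j)\Big),$$
where $\Gamma(u)=-\log|\tanh(\pi u/4b)|$ and $\int_{\mathbb R}\Gamma=\pi b$.

Choose a continuous, compactly supported $\Gamma_0$ with $0\le\Gamma_0\le\Gamma$ and $\int\Gamma_0>\pi b/(1+\eta)$. Within a bounded distance of $t\in[0,T]$, consecutive nodes have spacing
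$$(1+o(1))\,\frac{\pi b}{\gamma((1+\eta)T-t)},$$
uniformly in $t$, and this spacing tends to zero. Comparing a Riemann sum with $\int\Gamma_0$ gives, for large $T$,
$$\sum_j\Gamma_0(t-t_j)\ge\frac{\gamma((1+\eta)T-t)}{1+\eta}\ge\gamma(T-t).\qquad∎$$

Fix $0<b<\theta$, $\eta>0$ and a large $T$, and let $w$ be any market factor. Write
$$G(y)=y\int_1^\infty\!\!\int_{\mathbb R}w(z)\,g(z,yu)\,dz\,du .$$
By Lemma A.1, $g(z,\cdot)$ extends holomorphically to $\Sigma_b$, with $|g(z,y)|\le Cg(z,|y|)$. So $G$ extends holomorphically to $\Sigma_b$, with $|G(y)|\le CG(|y|)$. The same holds for $\bar F$. Put $D=G-K\bar F$.

Suppose first that $D(e^t)\le0$ for some $t\in[t_0,T]$, and let $t^*$ be the largest such $t$. For $y\le y^*=e^{t^*}$, (A.3) gives
$$\mathbb P(Z>z\mid Y>y)\le\min\{1,\bar F(z)/\bar F(y^*)\}\le c_0^{-1}\,\mathbb P(Z>z\mid Y>y^*).$$
Hence $G(y)\le c_0^{-1}K\bar F(y)$ for $y\le y^*$. For $y\ge y^*$ we have $G(y)\le G(y^*)\le K\bar F(y^*)$. Therefore
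$$|D(e^t)|\le Ce^{-\nu\min(\operatorname{Re}t,\,t^*)},\qquad|\operatorname{Im}t|<b.$$

Since $b<\pi/2$, we have $|e^{-t}+e^{-t^*}|\ge e^{-\min(\operatorname{Re}t,\,t^*)}$ in this strip. So
$$H(t)=C^{-1}D(e^t)\,(e^{-t}+e^{-t^*})^{-\nu}$$
lies in $\mathcal H_b$ with $\|H\|_b\le1$, where $C$ is independent of $w$ and $T$. Let $B$ be given by Lemma A.3.

Define a treaty in three parts:

- on $[0,x(t_0)]$, cede $\{\psi<0\}$;
- for $t_0<t\le t^*$, cede the level $x(t)$ exactly when $B(t)<0$;
- above $x(t^*)$, retain everything.

If no $t^*$ exists, use the first part and retain everything above $x(t_0)$. By Lemma A.2, the treaty has at most $n/2+C$ layers.

Where the decision is wrong in $[t_0,t^*]$, we have $|H|\le|H-B|$, and so $|\psi(x(t))|\le Ce^{-\nu t}e^{-\gamma(T-t)}$. The decision is correct on the rest of $[t_0,T]$. Beyond $T$ we use $\psi\ge-KS_X$. By (2.2) and (A.4), the regret is at most
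$$C\int_{t_0}^Te^{-\gamma(T-t)}e^{-\nu t}x'(t)\,dt+C\int_T^\infty e^{-\nu t}x'(t)\,dt\le e^{-\gamma T+o(T)},$$
uniformly in $w$.

Taking $T=(1+\eta)\gamma^{-1}\log(1/\varepsilon)$ gives
$$\limsup_{\varepsilon\downarrow0}\frac{N(\varepsilon)}{\log^2(1/\varepsilon)}\le\frac{(1+\eta)^2(1+2\eta)^2}{4\pi b\gamma}.$$
The right side tends to $c_*$ as $\eta\downarrow0$ and $b\uparrow\theta$. ∎

### A.5 Proof of Theorem 4.1: the lower bound

We expand the map from $w$ to the tail price and invert its leading term. We then use the inverse to build a market factor whose tail price oscillates about $K$ in a prescribed way.

**Expansion of the tail price.** For bounded $w$ and $t\ge0$, put $Aw(t)=\mathbb E[w(Z)\mid Y>e^t]$. Given $Y>e^t$, the variable $e^{-t}Z$ has density $q(\cdot,e^{-2t})$, where
$$q(z,s)=c(s)\int_1^\infty(\sigma^2s+z^2-2\rho zy+y^2)^{-p}\,dy,\qquad0\le s\le1,$$
and $c(s)$ is the normalizing constant.

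By Lemma A.1, $q$ is smooth on $\mathbb R\times[0,1]$ and $|\partial_s^nq(z,s)|\le C_n(1+|z|)^{-\nu-1}$. For each $b<\theta$, these derivatives are holomorphic in $z\in\pm\Sigma_b$ and satisfy a bound of the same form there. With $q_n=\partial_s^nq(\cdot,0)/n!$, Taylor's formula gives, for each $m\geq1$,
$$Aw(t)=\sum_{n=0}^{m-1}e^{-2nt}\int w(e^tz)\,q_n(z)\,dz+O(\|w\|_\infty e^{-2mt}).\tag{A.6}$$

The function $q_0$ is the density of $Y_0(\rho+\sigma W)$, where $Y_0$ is independent of $W$ and $\mathbb P(Y_0>y)=y^{-\nu}$ for $y\ge1$. In particular, $\int_0^\infty q_0=\lambda$.

Let $\varsigma=1$ if $\rho\ge0$ and $\varsigma=-1$ otherwise. Define
$$k_n(u)=e^uq_n(\varsigma e^u),\qquad P_n\phi(t)=\int_{\mathbb R}\phi(t+u)\,k_n(u)\,du.$$
On every strip $|\operatorname{Im}u|<b$ with $b<\theta$, the kernel $k_n$ is holomorphic and satisfies
$$|k_n(u)|\le Ce^{-\nu_0|\operatorname{Re}u|},\qquad\nu_0=\min(1,\nu).\tag{A.7}$$

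**Lemma A.4.** *The transform $\hat k(\omega)=\int e^{i\omega u}k_0(u)\,du$ satisfies*
$$|\hat k(\omega)|\ge c\,(1+|\omega|)^{-\nu-1}e^{-\theta|\omega|}\qquad\text{for all real }\omega.$$

*Proof.* Let $z_+^{i\omega}$ equal $z^{i\omega}$ for $z>0$ and zero otherwise. The description of $q_0$ gives
$$\hat k(\omega)=\frac\nu{\nu-i\omega}\,h(\theta),\qquad h(\vartheta)=\mathbb E\big[(\cos\vartheta+W\sin\vartheta)_+^{i\omega}\big],\quad0<\vartheta<\pi.$$
By dominated convergence, $h(\pi-)=0$.

The density of $a+rW$ at $z$ is proportional to $r^{\nu+1}((z-a)^2+r^2)^{-p}$. Differentiation shows that it is annihilated by $\partial_a^2+\partial_r^2-(\nu/r)\partial_r$. It is a Poisson kernel of the form used by Caffarelli and Silvestre (2007). Hence this operator also annihilates $\mathbb E[(a+rW)_+^{i\omega}]$, which equals $R^{i\omega}h(\vartheta)$ when $a+ir=Re^{i\vartheta}$. In polar coordinates,
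$$h''-\nu\cot\vartheta\,h'=(\omega^2+i\nu\omega)h.\tag{A.8}$$
It follows that
$$\big(\sin^{-\nu}\vartheta\,(|h|^2)'\big)'=2\sin^{-\nu}\vartheta\,(|h'|^2+\omega^2|h|^2)\ge0.$$
If $(|h|^2)'$ were positive at some point, it would stay positive, contradicting $h(\pi-)=0$. So $|h|$ is decreasing.

Put $\Omega=|\omega|+\nu+1$ and $\mathcal E=(\Omega^2|h|^2+|h'|^2)^{1/2}$. By (A.8),
$$|(\mathcal E^2)'|\le2(\Omega+\nu|\cot\vartheta|)\,\mathcal E^2.\tag{A.9}$$
Choose $a_0$ with $\mathbb P(|W|>a_0)\le1/8$. Let $\vartheta_0=c_1/\Omega$, where $c_1\in(0,\theta)$ is small and independent of $\omega$. On $\{|W|\le a_0\}$, the variable whose mean is $h(\vartheta_0)$ then lies within $1/4$ of one. Hence $|h(\vartheta_0)|\ge1/2$. Integrating (A.9) from $\vartheta_0$ to $\theta\le\pi/2$ gives
$$\mathcal E(\theta)\ge c\,\Omega^{1-\nu}e^{-\theta\Omega}.$$

It remains to compare $\mathcal E(\theta)$ with $|h(\theta)|$. On $[\theta,\theta+1/\Omega]$, (A.8) and (A.9) give $|h''|\le C_1\Omega\,\mathcal E(\theta)$ for a constant $C_1\ge1$. Taylor's formula with step $1/(C_1\Omega)$, together with the monotonicity of $|h|$, yields
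$$|h'(\theta)|\le2C_1\Omega|h(\theta)|+\tfrac12\mathcal E(\theta).$$
Since $\mathcal E\le\Omega|h|+|h'|$, we get $\mathcal E(\theta)\le C\Omega|h(\theta)|$. The lemma follows. ∎

**Lemma A.5.** *Let $0<\theta_1<\theta<\theta_2$. For every $a>0$, each $P_n$ is bounded from $\mathcal H_a$ to $\mathcal H_{a+\theta_1}$. There is also a linear operator $J$, bounded from $\mathcal H_{a+\theta_2}$ to $\mathcal H_a$ for every $a>0$, such that $P_0JH=H$ on $\mathbb R$.*

*Proof.* Let $\phi\in\mathcal H_a$. For $|a'|<a$, the integral $\int_{\mathbb R+ia'}\phi(u)k_n(u-t)\,du$ is holomorphic on $|\operatorname{Im}t-a'|<\theta_1$. By (A.7), it is bounded there by $C\|\phi\|_a$. These functions agree on overlaps by Cauchy's theorem, which proves the first assertion.

Shifting the contour gives $|\hat k'(\omega)|\le Ce^{-b|\omega|}$ for each $b<\theta$. Choose such a $b$ with $b+\theta_2>2\theta$. By Lemma A.4, the function $1/(\hat k(\omega)\cosh\theta_2\omega)$ and its derivative then decay exponentially. This function is therefore the transform of some $\kappa\in L^1(\mathbb R)$, which is real by Hermitian symmetry. Put
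$$JH(t)=\frac12\int_{\mathbb R}\kappa(u)\big[H(t+u+i\theta_2)+H(t+u-i\theta_2)\big]\,du .$$
This operator is bounded as claimed.

The convolution $k_0*\kappa$ has transform $1/\cosh\theta_2\omega$, so it equals $(2\theta_2)^{-1}\operatorname{sech}(\pi u/2\theta_2)$. The identity $P_0JH=H$ is now Poisson's formula on the central line of the strip $|\operatorname{Im}t|\le\theta_2$. ∎

Let $\Phi$ be the standard normal distribution function. It is entire, and integration along a horizontal line gives
$$|\Phi(u+ia)|\le e^{a^2/2}\Phi(u).\tag{A.10}$$

Let $\mathcal W_0$ consist of the strictly positive $w\in\mathcal W$ that are constant near $z=-\infty$ and near $z=\infty$. This set is non-empty and dense in $\mathcal W$. Indeed, strictly positive elements exist and are dense by Appendix A.1. Each is a uniform limit of continuous increasing functions that have the same end values and are constant near the ends. We apply (A.1) to these functions.

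**Lemma A.6.** *Fix $w_0\in\mathcal W_0$, $b>\theta$ and $\eta\in(0,1/2)$. Let $H_T\in\mathcal H_b$ satisfy $\|H_T\|_b=O(T^{-3})$ as $T\to\infty$. For large $T$ there is a continuous increasing function $d_T$ with $\|d_T\|_\infty=O(1/T)$ and $\Lambda(d_T)=0$ such that*
$$A(w_0+d_T)(t)=K+H_T(t)+O(e^{-(\gamma+1)T})\quad\text{uniformly on }[2\eta T,T].$$

*Proof.* Write $\simeq$ for equality up to an error of the stated size on $[2\eta T,T]$. Fix an integer $m\ge(\gamma+2)/\eta$, and put $\ell=(1+(\gamma+2)/\nu_0)T$.

*Step 1: the base function.* Almost everywhere,
$$w_0=w_0(-\infty)\mathbb I_{\{z<0\}}+w_0(\infty)\mathbb I_{\{z>0\}}+\bar w,$$
where $\bar w$ is bounded with compact support. With $s=e^{-t}$,
$$Aw_0(t)=w_0(-\infty)\int_{-\infty}^0q(z,s^2)\,dz+w_0(\infty)\int_0^\infty q(z,s^2)\,dz+s\int\bar w(z)\,q(sz,s^2)\,dz .$$
This is smooth in $s\in[0,1]$ and equals $\Lambda(w_0)=K$ at $s=0$. So, up to $O(e^{-2mt})$, the function $Aw_0-K$ is a polynomial in $e^{-t}$ of degree less than $2m$ with no constant term.

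*Step 2: a ramp that does not change the leading term.* Put $j(u)=\min\{(u+2\ell)_+,4\ell\}$ and
$$e_+=\frac1\lambda\int_0^\infty q_0(z)\log z\,dz,\qquad e_-=\frac1{1-\lambda}\int_{-\infty}^0q_0(z)\log|z|\,dz.$$
Define $r(0)=0$ and
$$r(z)=\begin{cases}(1-\lambda)\,j(\log z-e_+),&z>0,\\ -\lambda\,j(\log|z|-e_-),&z<0.\end{cases}$$
Then $r$ is continuous and increasing, $\|r\|_\infty=O(T)$, and $\Lambda(r)=0$.

For $0\le t\le T$, replacing $j(u)$ by $u+2\ell$ changes $\int r(e^tz)q_n(z)\,dz$ by $O(e^{-\nu_0(2\ell-T)})$. After this replacement, the integral equals $a_n(t+2\ell)+a_n'$, with constants independent of $T$. We have $a_0=(1-\lambda)\lambda-\lambda(1-\lambda)=0$, and the choice of $e_\pm$ gives $a_0'=0$. By (A.6) and Step 1,
$$A(w_0+T^{-2}r)\simeq K+\Pi,\qquad\Pi(t)=\sum_{n=1}^{2m-1}(c_n+c_n't)\,e^{-nt},\tag{A.11}$$
where the real coefficients $c_n,c_n'$ stay bounded as $T\to\infty$.

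*Step 3: inversion.* Put $\chi(t)=\Phi(t-\eta T)$. For $t\ge2\eta T$ we have $1-\chi(t)\le e^{-\eta^2T^2/2}$. By (A.10), for each fixed $n\ge1$,
$$\|\chi e^{-nt}\|_b=O(e^{-\eta T}),\qquad\|\chi\,te^{-nt}\|_b=O(Te^{-\eta T}).$$
Hence $H^*=H_T-\chi\Pi$ satisfies $\|H^*\|_b=O(T^{-3})$.

Choose $\theta_1<\theta<\theta_2$ so close to $\theta$ that $\theta_2+m(\theta_2-\theta_1)<b$. Take $J$ from Lemma A.5, and put
$$R=\sum_{n=1}^{m-1}\chi(t)\,e^{-2nt}P_n .$$
For $\theta_2<a\le b$, the operator $RJ$ maps $\mathcal H_a$ to $\mathcal H_{a-(\theta_2-\theta_1)}$ with norm $O(e^{-\eta T})$. We may therefore define
$$\phi=J\sum_{i=0}^{m-1}(-RJ)^iH^*.$$
This function is $O(T^{-3})$ on a strip of fixed positive width. By Cauchy's estimate, $|\phi|+|\phi'|=O(T^{-3})$ on $\mathbb R$. Since $P_0J$ is the identity on $\mathbb R$, the sum telescopes:
$$(P_0+R)\phi=H^*-(-RJ)^mH^*\simeq H_T-\Pi.\tag{A.12}$$

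*Step 4: truncation and monotonicity.* Put $\phi_1(u)=\phi(u)\min\{1,(\ell+1-|u|)_+\}$. By (A.7),
$$P_n(\phi-\phi_1)=O(e^{-\nu_0(\ell-T)})\quad\text{on }[0,T].$$
Let $\tilde\phi(z)=\phi_1(\log|z|)$ if $\varsigma z>0$, and $\tilde\phi(z)=0$ otherwise. This function is continuous and has compact support. By (A.6) and (A.12),
$$A\tilde\phi\simeq\sum_{n=0}^{m-1}e^{-2nt}P_n\phi\simeq(P_0+R)\phi\simeq H_T-\Pi.$$

Set $d_T=T^{-2}r+\tilde\phi$. Adding (A.11) gives the asserted approximation. Also $\|d_T\|_\infty=O(1/T)$ and $\Lambda(d_T)=0$.

On the support of $\tilde\phi$, the slope of $T^{-2}r$ with respect to $\log|z|$ has modulus at least $T^{-2}\min(\lambda,1-\lambda)$. The Lipschitz constant of $\phi_1$ is only $O(T^{-3})$. So $d_T$ is increasing for large $T$. ∎

**Completion of the proof.** Apply Lemma A.6 to
$$H_T(t)=T^{-3}\,\Phi(T-t)\,e^{-\gamma(T-t)}\cos\frac{\gamma(T-t)^2}{2b}.$$
For $|\operatorname{Im}t|<b$ and $u=T-\operatorname{Re}t$, the cosine has modulus at most $e^{\gamma|u|}$. So (A.10) gives
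$$\|H_T\|_b\le T^{-3}e^{b^2/2}\sup_u\Phi(u)\,e^{\gamma(|u|-u)}=O(T^{-3}),$$
as the lemma requires. By (A.1), $w_T=\mathcal N(w_0+d_T)$ lies in $\mathcal W$ for large $T$ and tends uniformly to $w_0$. The normalization multiplies $A(w_0+d_T)-K$ by a constant that tends to one.

Let $n=\lfloor(1-2\eta)^2\gamma T^2/(2\pi b)\rfloor-1$. For $1\le i\le n$, put
$$I_i=\Big\{t\le T:\ \Big|\frac{\gamma(T-t)^2}{2b}-i\pi\Big|\le\frac\pi3\Big\}.$$
These are disjoint, consecutively ordered subintervals of $[2\eta T,T]$, each of length at least $c/T$. For large $T$,
$$(-1)^i\big(Aw_T(t)-K\big)>\tfrac18\,T^{-3}e^{-\gamma(T-t)}\qquad\text{on }I_i.\tag{A.13}$$
By (A.4), $\psi$ has sign $(-1)^i$ on $x(I_i)$. Moreover, uniformly in $i$,
$$\int_{x(I_i)}|\psi|\ge cT^{-3}\int_{I_i}e^{-\gamma(T-t)}e^{-\nu t}x'(t)\,dt\ge e^{-\gamma T-o(T)}.$$

Take $T=(1-\eta)\gamma^{-1}\log(1/\varepsilon)$. For small $\varepsilon$, each of these integrals exceeds $\varepsilon$. By (2.2), a layered treaty with regret at most $\varepsilon$ must cede a set of positive measure in every $x(I_i)$ with $i$ odd. It must also retain a set of positive measure in every $x(I_i)$ with $i$ even. It therefore has at least $n/2$ layers, and
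$$N_{w_T}(\varepsilon)\ge\frac{(1-\eta)^2(1-2\eta)^2}{4\pi b\gamma}\log^2(1/\varepsilon)-1.\tag{A.14}$$
Letting $\eta\downarrow0$ and $b\downarrow\theta$ gives $\liminf_{\varepsilon\downarrow0}N(\varepsilon)/\log^2(1/\varepsilon)\ge c_*$. Together with Appendix A.4, this proves (4.2).

For the generic statement, let $O_k$ be the interior in $\mathcal W$ of
$$\big\{w:\ N_w(\varepsilon)>(c_*-1/k)\log^2(1/\varepsilon)\text{ for some }\varepsilon<1/k\big\}.$$
The strict inequalities (A.13) persist under small uniform changes of $w_T$, and hence so does (A.14). For suitable $b$ and $\eta$, it follows that $w_T\in O_k$ for all large $T$. Since $w_T\to w_0$ and $\mathcal W_0$ is dense, each $O_k$ is dense.

On the dense $G_\delta$ set $\bigcap_kO_k$, the upper limit of $N_w(\varepsilon)/\log^2(1/\varepsilon)$ is at least $c_*$. It is at most $c_*$ by (4.2). ∎
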